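# What Closed-Form Growth Learns: The Limit of AdaNet.CVX

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaNet.CVX grows a neural network one frozen unit at a time, with incoming weights given by a formula. We determine what it converges to, for sigmoid units with biases, the exponential loss, and a line search of any finite accuracy. On every sample, and for all but countably many values of the weight bound, a run that places $k$ units in the first layer converges to the best predictor that is constant on the classes left by $k$ rounds of colour refinement on the Gram matrix. No network trained by $k$ full-batch gradient steps from a zero first layer does better. On almost every set of inputs, the algorithm fits every labelling. These guarantees need no random initialization, optimization oracle or weak learning assumption. The proof uses the Ax–Schanuel theorem to show that deterministic step sizes avoid the same algebraic coincidences as random ones.

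## 1. Introduction

Methods that grow a network must decide which unit to add. Finding the best unit is NP-hard (Bach, 2017). Convergence theorems therefore usually assume an oracle or a weak learning condition, or rely on random units.

In an appendix of the AdaNet paper, Cortes et al. (2017) propose a much cheaper rule, AdaNet.CVX. The weights of a new unit are the normalized correlations between the residual and the outputs of the layer below. Nothing is backpropagated and no hidden weight is ever revised. Their analysis concerns a single round.

It is not clear that the rounds add up to a useful network. The rule chooses a unit without looking at its activation function, so any nonlinear feature it creates is a by-product. These by-products could remain forever in a subspace that misses the labels. We therefore ask: *which samples does closed-form growth fit, and what does it learn on the others?*

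We give an exact formula for the limit. Each first-layer unit performs one round of colour refinement, the one-dimensional Weisfeiler–Leman algorithm, on the sample. The rest of the run learns everything that can be learned from the resulting colours. For almost every sample, one round already gives each point its own colour, and the training loss tends to zero. To our knowledge, this is the first global convergence theorem for growth driven by residual correlations alone.

Sections 2–4 fix the architecture, the problem and the algorithm. Section 5 states the guarantees and Section 6 gives examples. Appendix A discusses earlier work, Appendix B contains the proofs, and Appendix C treats the complexity penalty.

## 2. Network architecture

We identify a function with the vector of its values on the sample points $x_1,\dots,x_m\in\mathbb R^d$. The sigmoid $\varphi(z)=1/(1+e^{-z})$ acts coordinatewise.

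Let $G_0=X$ be the matrix with rows $x_i$. For $s\ge1$, the columns of $G_s$ are the bias $\mathbf 1$ and the activations $\varphi(h)$ of the units $h$ currently in layer $s$. A unit added to layer $s$ has the form
$$h=G_{s-1}u,\qquad \|u\|_2\le\Lambda .$$
As in AdaNet, the output is connected to all layers: $f=b\mathbf 1+\sum_h w_hh$.

## 3. Learning problem

The labels are $y_i\in\{-1,+1\}$, and both occur. Inputs may repeat, with either label. The loss and the residual are
$$L(f)=\frac1m\sum_i e^{-y_if_i},\qquad r(f)_i=\frac{y_ie^{-y_if_i}}m .$$

We assume that $x_i\in[-1,1]^d$, that the first coordinate is a constant $c_0>0$, and that all inner products $x_i\cdot x_{i'}$ are positive. Any sample takes this form after adding a large constant feature and rescaling.

Given a partition of $[m]$, split each class $B$ by label into $B^+$ and $B^-$, of sizes $m_B^\pm$. The nonempty pieces are the *cells* of the partition. A class is *mixed* if it has two cells.

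**Colour refinement.** Let $\mathcal P_0$ have a single class. For $k\ge1$, set
$$U_k=\operatorname{span}\Big\{\sum_{i\in A}x_i:\ A\text{ a cell of }\mathcal P_{k-1}\Big\},$$
and put $i,i'$ in the same class of $\mathcal P_k$ when $x_i-x_{i'}\perp U_k$. Equivalently, in the graph weighted by $XX^\top$, the two points have the same total weight to every cell.

By induction the spaces $U_k$ increase and the partitions get finer. Once $U_{k+1}=U_k$, both sequences are constant. The final partition $\mathcal P_\infty$ therefore equals $\mathcal P_d$.

The infimum of the loss over predictors constant on the classes of $\mathcal P_k$ is
$$L_k=\frac2m\sum_{B\in\mathcal P_k}\sqrt{m_B^+m_B^-}.$$
Writing $\bar x_B^\pm$ for the mean input in $B^\pm$, we call a partition *balanced* if
$$\sum_{B\text{ mixed}}\sqrt{m_B^+m_B^-}\,(\bar x_B^+-\bar x_B^-)=0 .$$

## 4. Algorithm

Fix $\Lambda>0$ and a learning rate $\eta>0$ with $\eta\Lambda^2L(b\mathbf 1)\le1$. Start with no units and $f_0=b\mathbf 1$. When the network has $l$ layers, the *score* of layer $s\le l+1$ is $\|G_{s-1}^\top r(f)\|_2$. A round has three parts.

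1. Choose a layer $s$. Let $G=G_{s-1}$, let $n$ be its number of columns, and let $K=GG^\top$. Halt if the score is zero.
2. Add to layer $s$ the unit
$$h=\Lambda\,\frac{Kr(f)}{\|G^\top r(f)\|_2}.\tag{1}$$
3. Fit its output weight by one or more gradient steps
$$f\leftarrow f+\frac\eta n\,\big(r(f)\cdot h\big)\,h.\tag{2}$$

We write $f_t$ for the predictor after round $t$. The number of steps in a round may be any finite number, chosen adaptively. The line search can thus be as accurate as desired.

A run is *greedy* if it always chooses a layer of largest score, with arbitrary tie-breaking. It is *admissible* if, in all but finitely many rounds, the chosen score is at least that of every layer $s\ge2$. Admissible runs include greedy runs, runs with a cap on the width of the first layer, and runs that fill the first layer before turning greedy.

A greedy run is AdaNet.CVX with $p=2$, the exponential surrogate and zero penalty. We have restored the signs omitted from the printed weight formula, included biases, and specified how the line search is computed.

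Finally, we call $b$ *regular* if the first unit $h$ is defined, has level sets $\mathcal P_1$, and satisfies $h_i+h_{i'}\ne0$ for all $i,i'$. All but at most $m^2$ values of $b$ are regular. Indeed, $h_i$ is proportional to $e^{-b}P_i-e^bN_i$, where $P_i,N_i>0$ are the inner products of $x_i$ with the two label sums. Each unwanted equality therefore excludes at most one $b$.

## 5. Convergence guarantees

**Theorem 1 (Limit of closed-form growth).** *Fix a sample, $\eta$ and a regular $b$. For all but countably many $\Lambda$ in the range above, no run halts. Consider an admissible run, and let $\kappa\in\{1,2,\dots,\infty\}$ be the number of units it ever places in the first layer. Then*
$$L(f_t)\to L_\kappa,\qquad f_t(x_i)\to\tfrac12\log\frac{m_B^+}{m_B^-}\in[-\infty,\infty]\quad\text{for }i\in B\in\mathcal P_\kappa .$$
*If the run is greedy, then $\mathcal P_\kappa$ is balanced.*

The proofs of all results in this section are in Appendix B.

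The limit depends on the learned architecture only through the width of the first layer. The depth, the other widths and the accuracy of the line search have no further effect. Spending the first $d$ rounds on the first layer guarantees the limit $L_\infty$. The greedy rule reaches $L_\infty$ by itself whenever no $\mathcal P_k$ with $k\ge1$ and $L_k>L_\infty$ is balanced.

Two lemmas explain the mechanism. They hold for every run, under the hypotheses of the theorem. Let $\pi(h)$ be the partition into level sets of $h$. The *parent* of a first-layer unit is the preceding first-layer unit. The parent of any other unit is the newest unit in the layer below at the time of its creation.

**Lemma 1.** *The $k$-th unit of the first layer has level sets $\mathcal P_k$. Every unit of a higher layer has the same level sets as its parent.*

Thus one unit carries out a full round of refinement, however many dimensions $U_k$ gains in that round.

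Call a unit *settled* if it lies in a higher layer, or if it is the $k$-th first-layer unit with $k\ge2$ and $\mathcal P_k=\mathcal P_{k-1}$. At most $d$ units are not settled.

**Lemma 2.** *Suppose that $h$ is created in the round after a settled unit. Let $V$ be the span of $\mathbf 1$ and all earlier activations. Then either $\varphi(h)\notin V$, or $V$ already contains every vector that is constant on the classes of $\pi(h)$.*

So a new activation is redundant only when no function of that unit could add anything.

For generic inputs, the restriction to generic $\Lambda$ can be dropped. For example, $\Lambda=\eta=1$ is allowed in the next result.

**Theorem 2 (Global convergence).** *Let $d\ge2$ and $b=0$, and fix any $c_0,\Lambda,\eta$ with $\eta\Lambda^2\le1$. For Lebesgue-almost every choice of the remaining input coordinates allowed by Section 3, every labelling with both labels, and every admissible run:*

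- *after $m$ rounds, $\mathbf 1$ and the activations span $\mathbb R^m$;*
- *$L(f_t)\to0$, so the training error is zero from some round on.*

Spanning $\mathbb R^m$ requires at least $m-1$ activations, so the first count is optimal to within one unit. Discrete inputs are not generic, but there sampling fluctuations break the ties.

**Corollary 1 (Consistency on finite spaces).** *Fix $\eta$ and a finite input space normalized as in Section 3, and let $b=0$. For all but countably many $\Lambda\le\eta^{-1/2}$, the following holds for every distribution that gives both labels positive probability. With probability tending to one over an i.i.d. sample of size $m\to\infty$, every admissible run converges to half the empirical log-odds at each point of the support. The sign of the limit is therefore Bayes consistent.*

The last result shows that backpropagation meets the same obstruction unless its symmetry is broken.

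**Proposition 1 (Gradient methods).** *Consider any model $x\mapsto N(Wx)$, of any width, with $W=0$ initially. Update $W$ a total of $k$ times. Each update computes the full-batch gradient in $W$ of any differentiable per-example loss, and sets the rows of $W$ to linear combinations of the gradient rows seen so far. The differentiable map $N$ may be changed arbitrarily at any time. Then the final predictor satisfies $L(f)\ge L_k$.*

By Theorem 1, this bound is attained in the limit with $k$ frozen first-layer units.

## 6. Examples

Encode $z\in\{\pm1\}^D$, $D\ge2$, as $x=(1,z/D)$.

### 6.1 Symmetric targets

Take each point of the cube once. Suppose the labels are invariant under a permutation group that is transitive on the coordinates. If the classes of $\mathcal P_{k-1}$ are unions of Hamming levels, then its cells are invariant, so each cell sum has its last $D$ coordinates equal. The classes of $\mathcal P_k$ are then again unions of Hamming levels.

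On such a sample, for instance the tribes function, the algorithm learns only a function of $\sum_jz_j$. For parity, $\mathcal P_\infty=\mathcal P_0$ and it learns nothing. By Corollary 1, it does learn parity from a sufficiently large random sample.

### 6.2 A staircase

Let $\chi_j=z_1\cdots z_j$, with $\chi_0=1$, and let $p_k=\sum_{j=0}^k\chi_j$ and $M=D+2$. Include $(z,y)$ with multiplicity $M+y\,p_D(z)$.

Suppose $\mathcal P_k$ is the partition by $z_1,\dots,z_k$, with $k<D$. Its cell means are
$$\Big(1,\ \frac{z_1}D,\dots,\frac{z_k}D,\ \frac{y\chi_k}{D(M+yp_k)},\ 0,\dots,0\Big).$$
These span the first $k+2$ coordinate directions. By induction, each round of refinement reveals exactly one more bit.

For $1\le k<D$, the $z_{k+1}$-coordinate of the balance sum is a positive multiple of $\mathbb E[\chi_k\psi(p_k)]$, where $\psi(p)=(M^2-p^2)^{-1/2}$ and $z$ is uniform. The signs $\chi_1,\dots,\chi_k$ are independent and uniform. With $S$ their sum,
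$$\mathbb E[\chi_k\psi(1+S)]=\frac1{2k}\,\mathbb E\big[S\big(\psi(1+S)-\psi(1-S)\big)\big]>0 .$$
None of these partitions is balanced. Under Theorem 1, every greedy run therefore returns to the first layer until it has at least $D$ units there, and converges to the Bayes predictor.

## 7. Conclusion

The limit of AdaNet.CVX is determined by colour refinement and by the width of the first layer. On almost every sample it is the global optimum.

The results assume exact arithmetic and give no rate of convergence. They do not cover ReLU units, $p\ne2$, the logistic loss, or a line search solved exactly. We also do not determine whether a greedy run passes a given balanced partition.

## Appendix A. Related work

**Growing networks.** Adding frozen units that correlate with the residual goes back to cascade-correlation (Fahlman and Lebiere, 1990). Convergence is known given an oracle for the best unit (Bengio et al., 2006; Bach, 2017), under a weak learning condition (Huang et al., 2018), or with random units (Huang et al., 2006).

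The closest guarantee we know concerns TINY (Verbockhaven et al., 2024), which also computes new units from residual correlations. Its authors note that it can get stuck, and complete it with an auxiliary source of units, such as random ones. They obtain zero training error after $m$ additions when old weights are also updated and the activation is a polynomial of degree at least $m^2$. Theorem 2 needs no auxiliary units or retraining and uses the sigmoid. Theorem 1 also covers samples that are not fitted.

**Colour refinement.** Morris et al. (2019) and Xu et al. (2019) showed that graph networks can match colour refinement. Amir et al. (2023) showed that scalar features suffice for analytic activations. Bravo et al. (2024) did so for all but countably many values of one parameter. Lemma 1 shares their idea of encoding a whole colour in one real number. Their results concern what a given architecture can express, while ours concern the limit of training.

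The spaces $U_k$ iterate sliced inverse regression (Li, 1991). Section 6.2 adapts the staircase functions of Abbe et al. (2021). Proposition 1 is a standard invariant-subspace argument.

**Transcendence.** We use the theorem of Ax (1971) in the form given by Kirby (2010). Applying it to a generic real number is an idea of Bays, Kirby and Wilkie (2010). The algebraic independence of a tower of exponentials is the principle behind the structure theorem of Risch (1979). The work here is to show that each step of the algorithm extends such a tower, and to deduce convergence.

## Appendix B. Proofs

We use two published results.

**Theorem A (Ax, 1971; Kirby, 2010, Theorem 1.2, Lemma 3.3 and Remark 3.4).** *The exponential algebraic closure $C$ of a countable set of reals is a countable subfield of $\mathbb R$ that contains the set and is closed under $\exp$. If $\zeta_1,\dots,\zeta_N\in\mathbb R$, $N\ge1$, are $\mathbb Q$-linearly independent modulo $C$, then*
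$$\operatorname{trdeg}_C\,C(\zeta_1,\dots,\zeta_N,e^{\zeta_1},\dots,e^{\zeta_N})\ge N+1 .$$

This closure consists of the coordinates of nonsingular real solutions of square systems of exponential polynomials with parameters in the set. Taking $N=1$ shows that every real outside $C$ is transcendental over $C$.

**Theorem B (Sussmann, 1992, Lemma 1).** *Let $a_1,\dots,a_N$ be nonconstant affine functions on $\mathbb R$, no two of them equal or opposite. Then $1,\tanh a_1,\dots,\tanh a_N$ are linearly independent.*

Since $2\varphi(z)=1+\tanh(z/2)$, the functions $\varphi\circ a_i$ are then independent too.

### B.1 Varying a past step

Let $C$ be as in Theorem A, with $b\in C$. Suppose that $\Lambda$, $\eta$ and all input coordinates lie in $C(\xi)$ for one real number $\xi$.

List in chronological order, as $v^1,v^2,\dots$, the units (1) and the *increments* added to $f$ in (2). Thus $v^1$ is the first unit and $v^2$ the first increment. Define:

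- $Z_j$, the $\mathbb Q$-span of $C$ and the coordinates of $v^1,\dots,v^j$;
- $F_j$, the field of reals algebraic over $C(\xi,\ e^z:z\in Z_j)$.

Once $v^j$ has been produced, $f$ has entries in $Z_j$, while $r(f)$ and all the $G_s$ have entries in $F_j$. Hence
$$Z_{j+1}\subseteq F_j.\tag{3}$$

An increment $v^j$ is *fresh* if the $\mathbb Q$-span of its coordinates meets $Z_{j-1}$ only in $0$. Until Section B.4 we assume:

> **(H)** $b$ is regular and the first increment is fresh.

An *$F$-test* is a function $\Theta(z)=\theta(e^{z_1},\dots,e^{z_m})$, where $\theta$ is real-analytic on $(0,\infty)^m$ and semialgebraic with coefficients in $F$.

**Lemma 3.** *Let $j\le J$ and $z\in Z_J^m$. Let $\omega:Z_J\to\mathbb R$ be $\mathbb Q$-linear and zero on $Z_j$. If an $F_j$-test vanishes at $z$, then it vanishes at $z+\omega(z)$.*

*Proof.* Choose a basis $\zeta_1,\dots,\zeta_N$ of $Z_J$ modulo $C$ whose first $M$ elements form a basis of $Z_j$ modulo $C$. We may assume $N>M$, since otherwise $\omega=0$.

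The field $F_J$ is algebraic over $C(\xi,e^{\zeta_1},\dots,e^{\zeta_N})$, and by (3) it contains every $\zeta_a$. By Theorem A, the $N+1$ numbers $\xi,e^{\zeta_1},\dots,e^{\zeta_N}$ are therefore algebraically independent over $C$. Since $F_j$ is algebraic over $C(\xi,e^{\zeta_1},\dots,e^{\zeta_M})$, the coordinates of $\tau^*=(e^{\zeta_a})_{a>M}$ are algebraically independent over $F_j$.

Write $z_i=z_i^0+\sum_{a>M}q_{ia}\zeta_a$ with $z_i^0\in Z_j$ and $q_{ia}\in\mathbb Q$. On the positive orthant, define
$$\tilde\theta(\tau)=\theta\Big(\big(e^{z_i^0}\textstyle\prod_a\tau_a^{q_{ia}}\big)_{i\le m}\Big).$$
By Tarski–Seidenberg, its zero set is described by the signs of finitely many nonzero polynomials over $F_j$. This set contains $\tau^*$, where none of the polynomials vanishes. It therefore contains a neighbourhood of $\tau^*$, and $\tilde\theta\equiv0$ by analyticity. Evaluate at $\tau_a=e^{\zeta_a+\omega(\zeta_a)}$. ∎

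The *hull* of $v\in\mathbb R^m$ is the subspace
$$\langle v\rangle=\{u\in\mathbb R^m:\ q\cdot u=0\text{ for all }q\in\mathbb Q^m\text{ with }q\cdot v=0\}.$$
It contains $v$ and is unchanged when $v$ is multiplied by a nonzero scalar.

**Lemma 4.** *Suppose all increments among $v^1,\dots,v^J$ are fresh. Let $v^j$ be one of them, and let $f$ be the predictor after $v^J$. An $F_{j-1}$-test that vanishes at $f$ vanishes on all of $f+\langle v^j\rangle$.*

*Proof.* Let $u\in\langle v^j\rangle$. Set $\omega=0$ on $Z_{j-1}$, and $\omega(q\cdot v^j)=q\cdot u$ for $q\in\mathbb Q^m$. This defines a linear map on $Z_j$, by freshness and the definition of the hull.

Extend it to $Z_{j+1},\dots,Z_J$ in turn. At a unit, extend arbitrarily. At an increment, extend by zero on its coordinates, which freshness permits. Since $f$ is $b\mathbf 1$ plus the increments, $\omega(f)=u$. Apply Lemma 3. ∎

**Lemma 5.** *No run halts. Every unit satisfies $h_i+h_{i'}\ne0$ for all $i,i'$. Every increment is fresh and is a nonzero multiple of the unit of its round.*

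*Proof.* We use induction on the increments. The first is covered by (H). Suppose the claims hold through the increment $v^j$. Let $g$ be the unit of its round, $f$ the resulting predictor, and $r=r(f)$. For real $w$,
$$r(f+wg)_i=r_i\,e^{-wy_ig_i}.\tag{4}$$
By induction the frequencies $y_ig_i$ are nonzero, and points with opposite labels have different frequencies.

*Case 1: the round continues.* The function $w\mapsto r(f+wg)\cdot g$ is strictly decreasing. If $r\cdot g$ belonged to $F_{j-1}$, Lemma 4 would make this function constant. So $r\cdot g\notin F_{j-1}$, and in particular it is nonzero. For rational $q$, the number
$$q\cdot v^{j+1}=\tfrac\eta n(r\cdot g)(q\cdot g)$$
is then either zero or outside $F_{j-1}\supseteq Z_j$. Thus $v^{j+1}$ is fresh.

*Case 2: a new round begins.* The matrix $K$ has positive entries, all in $F_{j-1}$. By (4),
$$(Kr(f+wg))_i+(Kr(f+wg))_{i'}$$
is an exponential sum in which terms of equal frequency have equal signs. It is not identically zero, so by Lemma 4 it is nonzero at $w=0$. Hence the score is nonzero, and the new unit $h=v^{j+1}$ has $h_i+h_{i'}\ne0$.

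The next increment is $v^{j+2}=\alpha Kr$, where $\alpha=\eta\Lambda^2/n$. Suppose $q\cdot v^{j+2}\in Z_{j+1}$, say
$$\alpha\,q\cdot Kr=z+q'\cdot h,\qquad z\in Z_j,\quad q'\in\mathbb Q^m.$$
Then
$$(\alpha\,q\cdot Kr-z)^2\,\|G^\top r\|^2=\Lambda^2(q'\cdot Kr)^2.\tag{5}$$
By (3) the coefficients lie in $F_{j-1}$. By Lemma 4, (5) still holds with $r(f+wg)$ in place of $r$.

The analytic function $\|G^\top r(f+wg)\|^2$ is nonzero at $0$, so its zeros are isolated. Cauchy–Schwarz and continuity now give
$$|\alpha\,q\cdot Kr(f+wg)-z|\le\Lambda\|G^\top q'\|\qquad\text{for all }w\in\mathbb R.$$
A sum of real exponentials with nonzero frequencies is bounded on $\mathbb R$ only if it is zero. Hence $q\cdot v^{j+2}=0$, and $v^{j+2}$ is fresh. ∎

Lemma 4 is now available throughout the run. If $g=v^a$ is a unit and $f$ is the predictor at the end of its round or of a later one, applying the lemma to $v^{a+1}$ gives
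$$\Theta(f)=0\ \Longrightarrow\ \Theta(f+wg)=0\ \text{ for all }w,\qquad\text{for every }F_a\text{-test }\Theta.\tag{6}$$

### B.2 Level sets and spans

**Proof of Lemma 1.** We also prove that $\mathbf 1\in\langle h\rangle$ for every settled unit $h$.

The first unit has level sets $\mathcal P_1$ by regularity. Proceed by induction. Let $h$ be a later unit, built from $K$ and $r=r(f)$, with parent $g=v^a$. The entries of $K$ lie in $F_a$.

Let $q\in\mathbb Q^m$ satisfy $q\cdot h=0$. By (6), $q\cdot Kr(f+wg)=0$ for all $w$. By Lemma 5, two frequencies $y_ig_i$ agree exactly when their indices lie in the same cell of $\pi(g)$. Therefore
$$\sum_{i\in A}(Kq)_i\,r_i=0\qquad\text{for every cell }A\text{ of }\pi(g).\tag{7}$$

*First layer.* Let $h$ be the $k$-th unit there. By induction $\pi(g)=\mathcal P_{k-1}$, and all earlier units are constant on its classes. So $r$ is a nonzero constant on each cell, which gives $h\in XU_k$. Also, (7) says that $q\perp XU_k$. Thus
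$$h\in XU_k\subseteq\langle h\rangle .$$
Taking for $q$ a difference of two coordinate vectors gives $\pi(h)=\mathcal P_k$.

Suppose further that $\mathcal P_k=\mathcal P_{k-1}$, and let $\Pi$ be the orthogonal projection onto $U_k$. On each cell, $\Pi x_i$ is constant, so it equals the projection of the cell mean. That mean already lies in $U_k$. Reading its first coordinate gives $x_i\cdot\Pi e_1=c_0$ for all $i$. Hence $\mathbf 1\in XU_k\subseteq\langle h\rangle$.

*Higher layers.* By induction, successive units of any layer have increasingly fine level sets. So every column of $G$ is constant on the classes of $\pi(g)$, and so are $h$ and $Kq$. Since $r$ has constant sign on each cell, (7) gives $Kq=0$, and hence $G^\top q=0$. Thus $\langle h\rangle$ contains the columns $\mathbf 1$ and $\varphi(g)$. It follows that $\pi(h)=\pi(g)$. ∎

We need one more consequence of (6). For a mixed class $B$ of a partition $\mathcal Q$ and a vector $\gamma$, put
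$$W_B^\pm=\sum_{i\in B^\pm}e^{\mp f_i},\qquad E_B^\pm\gamma=\frac1{W_B^\pm}\sum_{i\in B^\pm}e^{\mp f_i}\gamma_i,$$
$$\beta_{\mathcal Q}(f,\gamma)=\sum_{B\text{ mixed}}\sqrt{W_B^+W_B^-}\,\big(E_B^+\gamma-E_B^-\gamma\big).$$
Up to a factor $m$, this is the correlation of $\gamma$ with the residual after $f$ has been shifted optimally on each class.

**Lemma 6.** *Let $g$ and $f$ be as in (6), and let $\gamma$ be $g$ or $\varphi(g)$. If $\beta_{\mathcal Q}(f,\gamma)=0$, then $g$ is constant on every mixed class of $\mathcal Q$.*

*Proof.* The function $\beta_{\mathcal Q}(\cdot,\gamma)$ is an $F_a$-test, so it vanishes at $f+wg$ for all $w$. Let
$$\delta_B=\max_{B^-}g-\min_{B^+}g .$$
As $w\to+\infty$, the square root in the term for $B$ is asymptotic to a positive multiple of $e^{w\delta_B/2}$. The two averages concentrate on the minimizers of $g$ in $B^+$ and on the maximizers of $g$ in $B^-$.

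Since $\gamma$ is a strictly increasing function of $g$, a term with $\delta_B>0$ tends to $-\infty$. A term with $\delta_B\le0$ stays bounded. Hence $\max_{B^-}g\le\min_{B^+}g$ for every mixed $B$. Letting $w\to-\infty$ gives $\max_{B^+}g\le\min_{B^-}g$ in the same way. ∎

**Proof of Lemma 2.** If $h$ is constant, there is nothing to prove. Otherwise write $h=v^{j+1}$, and let $f$ be the predictor from which it is built. The preceding unit is settled, so $\mathbf 1\in\langle v^j\rangle$.

We first show that no coordinate of $h$ lies in $Z_j$. Suppose that $h_i\in Z_j\subseteq F_{j-1}$. The $F_{j-1}$-test
$$\Lambda^2(Kr(\cdot))_i^2-h_i^2\,\|G^\top r(\cdot)\|^2$$
vanishes at $f$, and hence at every $f+w\mathbf 1$. Now $(Kr(f+w\mathbf 1))_i=Pe^{-w}-Ne^w$ with $P,N>0$, which is zero at some $w_0$. Since $h_i\ne0$, we get
$$G^\top r(f+w_0\mathbf 1)=0 .$$

Let $g$ be the parent of $h$. The column space of $G$ contains $\mathbf 1$ and a vector $\gamma\in\{g,\varphi(g)\}$. Orthogonality to both says that the weighted averages of $\gamma$ over the two labels agree. These averages do not depend on $w_0$, so $\beta_{\mathcal P_0}(f,\gamma)=0$. By Lemma 6, $g$ is constant.

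Then $h$ is constant by Lemma 1. For the first layer, this uses the fact that if $\mathcal P_{k-1}=\mathcal P_0$ for some $k\ge2$, then all the partitions equal $\mathcal P_0$. This contradiction proves the claim.

Choose a $\mathbb Q$-linear map $\omega:Z_{j+1}\to\mathbb R$ with kernel $Z_j$. Every coordinate of $u=\omega(h)$ is nonzero. Suppose $\varphi(h)\in V$, and take $c\in V^\perp\cap F_j^m$. Lemma 3 gives
$$\sum_ic_i\,\varphi(h_i+wu_i)=0\qquad\text{for all }w.$$
The affine functions $h_i+wu_i$ agree within each class of $\pi(h)$. Across classes they are neither equal nor opposite, by Lemma 5. By Theorem B, $c$ sums to zero on every class.

Since $V$ is spanned by vectors over $F_j$, such vectors $c$ span $V^\perp$. Hence $V$ contains the indicator of every class. ∎

### B.3 The limit

We now derive the conclusions of Theorem 1 from (H).

*Step 1: the scores become small.* For a unit $h$, the function $\phi(w)=L(f+wh)$ satisfies
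$$\phi''\le\|h\|_\infty^2\,\phi\le n\Lambda^2\phi .$$
If $L(f)\le L(b\mathbf 1)$, then $\phi''\le n/\eta$ on the interval where $\phi\le\phi(0)$. A step (2) therefore cannot pass the minimum of $\phi$, and it lowers the loss by at least $\frac\eta{2n}\phi'(0)^2$.

Let $\sigma_t$ be the chosen score in round $t$. The first step of that round has $|\phi'(0)|=\Lambda\sigma_t$ and $n\le d+t$. So the loss decreases, and
$$\sum_t\frac{\sigma_t^2}{d+t}<\infty .$$
Hence $\liminf\sigma_t=0$. Let $V$ be the span of $\mathbf 1$ and all activations of the run. By admissibility, there is a subsequence of times along which
$$r(f_t)\cdot\gamma\to0\qquad\text{for every }\gamma\in V.\tag{8}$$
For a greedy run, (8) also holds for the columns of $X$.

*Step 2: late units fill out a partition.* By Lemma 1, the level sets of all units belong to the finite chain $\mathcal P_1,\dots,\mathcal P_\kappa$. Let $\mathcal Q$ be the finest partition that occurs for infinitely many units.

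The span of the activations stabilizes after finitely many rounds, and all late units are settled. Apply Lemma 2 to a late unit with level sets $\mathcal Q$. It gives $\mathbf 1_B\in V$ for every $B\in\mathcal Q$.

*Step 3: the limiting residual.* Choose $T$ so that all units after round $T$ are constant on the classes of $\mathcal Q$. For $t\ge T$, we have $f_t=f_T+\theta_{t,B}$ on each class $B$. Compute $W_B^\pm$ at $f_T$, with an empty sum equal to zero. Then (8) gives, along the subsequence,
$$W_B^+e^{-\theta_{t,B}}-W_B^-e^{\theta_{t,B}}\to0 .$$
The product of the two terms is constant, so both tend to $\sqrt{W_B^+W_B^-}$. Consequently, for every vector $\gamma$,
$$m\,r(f_t)\cdot\gamma\to\beta_{\mathcal Q}(f_T,\gamma),\qquad m\,L(f_t)\to2\sum_{B\text{ mixed}}\sqrt{W_B^+W_B^-}.\tag{9}$$

*Step 4: no useful distinction is lost.* Let $g$ be a unit from the first $T$ rounds. By (8) and (9), $\beta_{\mathcal Q}(f_T,\varphi(g))=0$. By Lemma 6, $g$ is constant on each mixed class of $\mathcal Q$. Later units have this property by the choice of $T$.

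The partition $\mathcal P_\kappa$ refines $\mathcal Q$ and is the partition of some unit. It therefore has the same mixed classes as $\mathcal Q$. Also, $f_T$ is constant on these classes, so $W_B^+W_B^-=m_B^+m_B^-$. By (9) and the monotonicity of the loss, $L(f_t)\to L_\kappa$.

Each $f_t$ is constant on the classes of $\mathcal P_\kappa$. So the loss on each class tends to its infimum, which gives the stated limits of $f_t(x_i)$.

For a greedy run, (8) and (9) give $\beta_{\mathcal Q}(f_T,\gamma)=0$ for every column $\gamma$ of $X$. The averages $E_B^\pm$ are now unweighted, so this says that $\mathcal P_\kappa$ is balanced. ∎

### B.4 The main statements

**Proof of Theorem 1.** It remains to verify (H). Let $C$ be the closure of $b$, $\eta$ and the input coordinates, and take $\xi=\Lambda\notin C$. Then $v^1\in\Lambda C^m$ and $v^2\in\Lambda^2C^m$. Since $\Lambda$ is transcendental over $C$,
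$$\Lambda^2C\cap(C+\Lambda C)=\{0\}.$$
So $v^2$ is fresh. ∎

**Proof of Theorem 2.** There are finitely many labellings, so fix one. Write $x_i=(c_0,\xi z_i)$ and $a_i=z_i\cdot\sum_{i'}y_{i'}z_{i'}$. For each nonzero rational $q$,
$$q\cdot a=\Big(\sum_iq_iz_i\Big)\cdot\Big(\sum_iy_iz_i\Big)$$
is a nonzero polynomial in the $z_i$. Hence the $a_i$ are $\mathbb Q$-linearly independent for almost every $(z_i)$.

Fix such $(z_i)$. Let $C$ be the closure of their coordinates and of $c_0,\Lambda,\eta$, and take $\xi\notin C$. In the first round,
$$m\,Kr=c_0^2\Big(\sum_iy_i\Big)\mathbf 1+\xi^2a .$$
Since $\xi$ is transcendental over $C$, these coordinates are nonzero, distinct and never opposite. So $b=0$ is regular and $\mathcal P_1$ consists of singletons.

Suppose $q\cdot v^2\in Z_1$. Then (5) holds for some $z\in C$ and rational $q'$. It is a polynomial equation in $\xi$ over $C$, so it holds for all real values of $\xi$. As before, it gives
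$$|\alpha\,q\cdot Kr-z|\le\Lambda\|X^\top q'\|=O(|\xi|)\qquad(\xi\to\infty).$$
Thus $q\cdot a=0$, and so $q=0$. This proves (H).

The set of pairs $((z_i),\xi)$ with $\xi\in C$ is a countable union of projections of locally closed sets. It is therefore $\sigma$-compact, and hence measurable. By Fubini's theorem, there is a $\xi\ne0$ for which almost every $(z_i)$ satisfies the conditions above. So (H) holds for almost every sample allowed by Section 3.

For these samples all $L_k$ are zero, and Section B.3 gives $L(f_t)\to0$. Every unit has distinct coordinates, and every unit after the first is settled. The span of $\mathbf 1$ and the activations has dimension two after round one. By Lemma 2, its dimension grows in each round from the third on, until it reaches $m$. ∎

**Proof of Corollary 1.** A single field $C$ serves for all samples from the input space. Let $x,x'$ be points of the support. Up to a common factor, the first unit's values at these points have sum and difference
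$$\sum_iy_i\,(x\pm x')\cdot x_i .$$
The terms are i.i.d. and bounded. With the plus sign they are nonzero. With the minus sign and $x\ne x'$, they are nonzero at $x_i=x$ or at $x_i=x'$.

Each such sum vanishes with probability tending to zero, by the law of large numbers if its mean is nonzero and by the central limit theorem otherwise. So with probability tending to one, both labels and all support points occur, $b=0$ is regular, and $\mathcal P_1$ separates distinct inputs. Apply Theorem 1. ∎

**Proof of Proposition 1.** Suppose $Wx_i$ is constant on the classes of $\mathcal P_{j-1}$, as it is for $j=1$. Each row of the gradient has the form $\sum_ic_ix_i$, where $c_i$ depends only on $(Wx_i,y_i)$. This row therefore lies in $U_j$, as do the earlier gradient rows. After the update, $Wx_i$ is constant on the classes of $\mathcal P_j$. After $k$ updates the predictor is constant on the classes of $\mathcal P_k$, so its loss is at least $L_k$. ∎

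## Appendix C. Penalized algorithm

Cortes et al. charge $\Gamma_s|w|$ for an output weight $w$ in layer $s$. Let $\Gamma_s=\lambda\rho_s$, for any fixed numbers $\rho_s\ge0$. The algorithm now halts if $r(f)\cdot h\le\Gamma_s$ at the start of a round. Otherwise it takes a fixed number of steps
$$f\leftarrow f+\tfrac\eta n\big(r(f)\cdot h-\Gamma_s\big)h .$$

**Corollary 2.** *In the setting of Theorem 1 or Theorem 2, let $k_0\ge1$ be the first index for which $\mathcal P_{k_0}$ is balanced. For every $\delta>0$ and all sufficiently small $\lambda$, every greedy penalized run has final or limiting loss below $L_{k_0}+\delta$. In the setting of Theorem 2, this loss is below $\delta$.*

*Proof.* As in Step 1 of Section B.3, a step never passes the minimum of the penalized line search, so the loss decreases.

Suppose the claim fails for a sequence of runs with $\lambda\to0$. We pass to successive subsequences, one for each round. Assume that the states after $t$ rounds converge to that of an unpenalized greedy run. Pass to a subsequence on which round $t+1$ chooses the same layer. That layer has largest score in the limit, and this score is positive by Lemma 5. So the penalized runs eventually do not halt in this round, and by continuity their next states converge too.

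This constructs an infinite unpenalized greedy run. By Section B.3, its loss tends to $L_\kappa$ with $\mathcal P_\kappa$ balanced, so $L_\kappa\le L_{k_0}$. Its loss is below $L_{k_0}+\delta$ after some finite number of rounds. The same then holds for infinitely many of the penalized runs, a contradiction. ∎

## References

- Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.
- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- Ax, J. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- Bays, M., Kirby, J., and Wilkie, A. J. A Schanuel property for exponentially transcendental powers. *Bull. London Math. Soc.* 42, 2010.
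- Bengio, Y., Le Roux, N., Vincent, P., Delalleau, O., and Marcotte, P. Convex neural networks. *NIPS* 18, 2006.
- Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
- Cortes, C., Gonzalvo, X., Kuznetsov, V., Mohri, M., and Yang, S. AdaNet: Adaptive structural learning of artificial neural networks. *ICML*, 2017. arXiv:1607.01097.
- Fahlman, S. and Lebiere, C. The cascade-correlation learning architecture. *NIPS* 2, 1990.
- Huang, F., Ash, J., Langford, J., and Schapire, R. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.
- Huang, G.-B., Chen, L., and Siew, C.-K. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Trans. Neural Networks* 17, 2006.
- Kirby, J. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010. arXiv:0810.4285.
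- Li, K.-C. Sliced inverse regression for dimension reduction. *JASA* 86, 1991.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- Risch, R. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.
- Sussmann, H. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- Verbockhaven, M., Rudkiewicz, T., Chevallier, S., and Charpiat, G. Growing tiny networks: Spotting expressivity bottlenecks and fixing them optimally. arXiv:2405.19816, 2024.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.
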